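\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\score}{score}

\title{Exact Sample Complexity of Demixing Block-Sparse Signals\\ under Periodic and Aperiodic Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
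\maketitle

\begin{abstract}
Two vectors, each with $s$ nonzero entries in blocks of length $b$, are superposed in incoherent bases of $\R^n$ and observed through a known nonlinear link in Gaussian noise. Soltani and Hegde recover them from nearly $O(s)$ samples when $b=\Omega(\log(n/s))$. For $b\gg\log(\ee n/s)$ we determine the sample complexity together with its leading constant, and attain it in polynomial time. For monotone links with slope bounded away from zero, stable recovery begins at $(2+o(1))s$ samples, whatever the condition number of the link. We also find the exact asymptotic error under Gaussian designs. For every periodic link of bounded variation that is not even, accuracy $\kappa$ on a ball of radius $R$ takes $(2+o(1))s\log(R/\kappa)/I$ samples. Here $I$ is the mutual information between a uniform phase and its noisy observation, and the lower bound holds for every nonadaptive design.
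\end{abstract}

\section{Introduction}

\subsection{Motivation}
In nonlinear demixing one seeks structured vectors $\theta_1,\theta_2\in\R^n$ given
\begin{equation}\label{model}
y=g(X\beta)+e,\qquad \beta=\Phi\theta_1+\Psi\theta_2,\qquad e\sim\mathcal N(0,\sigma^2\Id_m).
\end{equation}
The bases $\Phi,\Psi$ are orthonormal, $X\in\R^{m\times n}$ is the design matrix, and the link $g$ acts entrywise. Monotone links describe distorting sensors. Periodic links arise in modulo sampling, universal quantization and random feature maps.

Soltani and Hegde~\cite{SH} studied \eqref{model} for block-sparse components. For monotone links their hard thresholding algorithm reaches error $O(\sigma\sqrt{s/m})$ from $O(s)$ samples, provided that the blocks are long and the restricted condition number of the loss is at most $2/\sqrt3$. For periodic links their sample bound has an additional factor $\log(Rs/(\kappa\delta))$, where $\delta$ is the failure probability, and noise is allowed only for the sinusoid. These bounds do not say how many samples a given link actually needs, or whether an efficient algorithm needs more. We answer both questions for long blocks.

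\subsection{Summary of contributions}
Let $J(r)=\E\,g'(rZ)^2$ with $Z$ standard normal. For periodic $g$, let $I$ be the mutual information, in nats, between a uniform phase $U$ and $g(U)+\sigma Z$. When $b/\log(\ee n/s)\to\infty$, our results compare with those of~\cite{SH} as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
 & Soltani and Hegde & This paper\\ \hline
Aperiodic: samples & $O(s)$, condition number $\le2/\sqrt3$ & $(2+o(1))s$ \ (Theorem~\ref{aper})\\
Aperiodic: squared error & $O(\sigma^2s/m)$ & $(2+o(1))\frac{\sigma^2s}{mJ(\|\beta\|)}$ \ (Theorem~\ref{fisher})\\
Periodic: samples & $O\big((1+\sigma^2)s\log\frac{Rs}{\kappa\delta}\big)$, sinusoid & $(2+o(1))\frac sI\log\frac R\kappa$ \ (Corollary~\ref{sharp})\\ \hline
\end{tabular}
\end{center}
In the last column, the second entry concerns Gaussian designs with $m/s\to\infty$, and the third concerns $R/\kappa\to\infty$. Each entry has a matching lower bound that holds even when the supports are known. We make no assumption on the sizes of the nonzero blocks, and we use no dither.

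All three upper bounds rest on Lemma~\ref{update}. Let $H$ be the order of the logarithm of the number of supports. If each direction carries noise of size $\tau$, estimating $\beta$ costs an error of order $\tau\sqrt s$. We show that a support whose span passes within $O(\tau(sH)^{1/4})$ of $\beta$ can be found efficiently. For long blocks $H=o(s)$, so the support is asymptotically free.

Our guarantees are for each fixed signal. The finite-sample bounds hold for every $b$, but we claim sharpness only for long blocks.

\subsection{Prior work}
The closest work is~\cite{SH}, whose factorized design for periodic links comes from~\cite{SHsin}. For monotone links, error bounds of the right order follow from the theory of regularized estimators~\cite{NRWY,HZ}. Hard thresholding tolerates large condition numbers if the sparsity level is enlarged~\cite{JTK}. For nonlinear demixing, Takbiri~\cite{Tak} recently obtained error $O(\sigma\sqrt{s\log n/m})$ under heavy-tailed noise, and $O(\sigma\sqrt{s/m})$ under a minimum signal condition. Unknown links, including the modulo link, are treated in~\cite{PV,GS,ABC}, with errors that decay polynomially in $m$. The last two of these give guarantees uniform over signals. The bounds in all these papers hold up to unspecified factors.

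Sharp thresholds are known for linear observations. McCoy and Tropp~\cite{MT} characterize convex demixing. Donoho, Johnstone and Montanari~\cite{DJM} use state evolution to study one block-sparse component with noiseless Gaussian measurements in the proportional regime. They find that message passing with James--Stein shrinkage approaches one sample per nonzero as the blocks grow, whereas the group Lasso does not. Theorem~\ref{linear} reaches that threshold by a different method, for two components, at every sparsity ratio, and with noise and outliers.

For the dithered square wave, Boufounos proved exponential error decay~\cite{Bou} and proposed coarse-to-fine reconstruction~\cite{BouH}. We borrow that multiscale idea. With a Gaussian design at a single large scale, learning a noisy cosine link is hard under lattice assumptions~\cite{SZB}. We know of no earlier determination of the optimal exponent for a general noisy periodic link.

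Several of our tools are classical. The support update modifies hard thresholding pursuit~\cite{Fou}, using the device of estimating a quadratic functional from products of independent observations~\cite{BR}. The analysis of the $\ell_1$ fit follows~\cite{Kas,CT}. We also use Le Cam's one-step estimator~\cite{vdV}, Shannon's threshold decoder~\cite{Sha} and Forney's concatenation principle~\cite{For}.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $b$ divide $s$ and $n$, put $a=s/b$, and partition the coordinates of $\R^n$ into blocks of length $b$. A vector is \emph{$(s,b)$ block-sparse} if it occupies at most $a$ blocks. A \emph{signal} is a vector $\beta=\Gamma\theta$, where $\Gamma=[\Phi\ \Psi]$, $\theta=[\theta_1;\theta_2]$, and both components are $(s,b)$ block-sparse. Throughout, $R$ is a known bound on $\|\beta\|$.

A \emph{support} is a union of exactly $a$ blocks from each half of the $2n$ coordinates. Let $\cS$ be the set of supports, and fix $S^*\in\cS$ containing the nonzero entries of $\theta$. Let $V_S$ be the range of the column submatrix $\Gamma_S$, and $P_S$ the orthogonal projector onto it. For $0<\delta<1/2$ set
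\[
\Delta(S)=\|\beta-P_S\beta\|,\qquad H=\frac sb\log\frac{\ee n}s+\log\frac1\delta .
\]
Then $H\ge1$ and $\ee^{-H}\le\delta$. For $j\ge1$, each half contains at most $\ee^{jH}$ unions of at most $ja$ blocks. In particular $|\cS|\le\ee^{2H}$.

\begin{definition}
The bases are \emph{$\varepsilon$-incoherent} if $|\ip{\Phi u}{\Psi v}|\le\varepsilon\|u\|\|v\|$ for all $(3s,b)$ block-sparse $u,v$.
\end{definition}

We assume $\varepsilon\le1/3$ everywhere. For comparison, with the identity link and the population loss, the condition in~\cite{SH} reads $(1+\varepsilon)/(1-\varepsilon)\le2/\sqrt3$, which forces $\varepsilon<0.072$. Our assumption gives
\begin{equation}\label{rip}
\|\Gamma_T^\top\Gamma_T-\Id\|\le1/3\quad\text{if $T$ has at most $3a$ blocks in each half.}
\end{equation}
Hence $\dim V_S=2s$. Moreover, an estimate $\widehat\beta\in V_S$ determines coefficients $\widehat\theta$ on $S$ with $\|\widehat\theta-\theta\|\le\sqrt{3/2}\,\|\widehat\beta-\beta\|$. Such an estimate therefore recovers both components.

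\begin{definition}
A random vector $x\in\R^n$ is \emph{$K$-regular} if $\E xx^\top=\Id$ and every unit vector $u$ satisfies $\|\ip xu\|_{\psi_2}\le K$ and $\P(|\ip xu|\le t)\le Kt$ for all $t>0$.
\end{definition}

A standard Gaussian vector is regular with an absolute constant $K$. We use three standard facts~\cite{Ver}.
\begin{itemize}
\item[(F1)] For $0<t\le1$, the unit sphere of $\R^d$ has a $t$-net of size at most $(3/t)^d$.
\item[(F2)] An average of $\nu$ i.i.d.\ centered variables with $\psi_2$-norm at most $A$ has $L^p$-norm at most $CA\sqrt{p/\nu}$ for all $p\ge1$. With $\psi_1$ in place of $\psi_2$, this holds for $1\le p\le\nu$.
\item[(F3)] Let $V$ be a fixed subspace of dimension $d$, and let $X$ have $\nu\ge d+t$ i.i.d.\ isotropic rows of subgaussian norm at most $K$. With probability at least $1-2\ee^{-t}$, every unit $u\in V$ satisfies $|\|Xu\|^2/\nu-1|\le C_K\sqrt{(d+t)/\nu}$.
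\end{itemize}
The constant $C$ may change from line to line. Ties are broken by a fixed rule. Running times count arithmetic operations, evaluations of scalar functions determined by $g$ and $\sigma$, and calls to a linear programming solver.

\section{Algorithms and analysis}

\subsection{Aperiodic link functions}
We begin with the rule that improves a support. For $S\in\cS$ let
\[
M_S=\Gamma_S^\dagger+\Gamma^\top(\Id-P_S)\in\R^{2n\times n},
\]
where the pseudoinverse is padded with zero rows. Given two estimates $\beta',\beta''$ and a union of blocks $T$, define
\[
\score(T)=\ip{(M_S\beta')_T}{(M_S\beta'')_T}.
\]
Let $\textsc{Update}(S,\beta',\beta'')$ consist of the $a$ highest-scoring blocks in each half. Using two independent estimates removes the noise energy from the expected score.

\begin{lemma}\label{update}
Fix $S\in\cS$. Let $\beta',\beta''$ be independent with common mean $\widetilde\beta$. Suppose that both $W'=\beta'-\widetilde\beta$ and $W''=\beta''-\widetilde\beta$ satisfy $\|\ip Wu\|_{L^p}\le\tau\sqrt p\,\|u\|$ for all $u$ and $1\le p\le s+H$. With probability at least $1-\ee^{-6H}$, the support $S^+=\textsc{Update}(S,\beta',\beta'')$ satisfies
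\[
\Delta(S^+)\le\tfrac23\Delta(S)+C\|\widetilde\beta-\beta\|+C\tau\big(H(s+H)\big)^{1/4},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $T$ range over the at most $\ee^{2H}$ sets with at most $a$ blocks in each half. Write $M^T$ for the rows of $M_S$ indexed by $T$. By \eqref{rip}, $\|M^T\|\le\sqrt{3/2}+\sqrt{4/3}<3$.

Markov's inequality gives $\P(|\ip Wu|>A\tau\sqrt p\,\|u\|)\le A^{-p}$. Taking $p=s+H$ and a $\frac12$-net of size at most $6^{2s}$, we get $\|M^TW''\|\le C\tau\sqrt{s+H}$. Taking $p=H$, and conditioning on $W''$ for the second inequality, we get
\begin{gather*}
|\ip{M^TW'}{M^T\widetilde\beta}|+|\ip{M^TW''}{M^T\widetilde\beta}|\le C\tau\sqrt H\,\|M^T\widetilde\beta\|,\\
|\ip{M^TW'}{M^TW''}|\le C\tau\sqrt H\,\|M^TW''\|.
\end{gather*}
These bounds hold for all $T$ except with probability $\ee^{2H}(6^{2s}A^{-s-H}+3A^{-H})$, which is at most $\ee^{-6H}$ for a large absolute $A$. With $\zeta=C\tau(H(s+H))^{1/4}$ they give
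\[
\big|\score(T)-\|M^T\widetilde\beta\|^2\big|\le2\zeta\|M^T\widetilde\beta\|+\zeta^2 .
\]

Put $T_1=S^*\setminus S^+$ and $T_2=S^+\setminus S^*$. These sets have equally many blocks in each half, so $\score(T_1)\le\score(T_2)$. It follows that $(\|M^{T_1}\widetilde\beta\|-\zeta)^2\le(\|M^{T_2}\widetilde\beta\|+\zeta)^2+2\zeta^2$, and so
\[
\|M^{T_1}\beta\|\le\|M^{T_2}\beta\|+\zeta',\qquad\zeta'=4\zeta+6\|\widetilde\beta-\beta\|.
\]
Let $t=\Gamma_S^\dagger\beta$ and $w=M_S\beta-\theta=(\Gamma^\top\Gamma-\Id)(\theta-t)$. Applying \eqref{rip} on $S\cup S^*\cup S^+$ gives
\[
\|w_{T_1\cup T_2}\|\le\tfrac13\|\theta-t\|\le\tfrac13\sqrt{3/2}\,\Delta(S).
\]
Since $\theta_{T_2}=0$, we obtain $\|\theta_{T_1}\|\le\|w_{T_1}\|+\|w_{T_2}\|+\zeta'\le\Delta(S)/\sqrt3+\zeta'$. Finally, $\Delta(S^+)\le\|\Gamma_{T_1}\theta_{T_1}\|\le(2/\sqrt3)\|\theta_{T_1}\|$.
\end{proof}

Algorithm~\ref{alg1} applies this rule to linear data with noise and outliers. It will serve both classes of links. Here $\clip_\Lambda$ is the projection of $\R$ onto $[-\Lambda,\Lambda]$.

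\begin{algorithm}[ht]
\caption{Demixing with cross scores (\textsc{Cross-DHT})}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Inputs:} pairs $(x_i,z_i)_{i\le q}$, $\Phi,\Psi,s,b$, and a constant $\lambda$.
\STATE Form disjoint batches $\cB_1,\cB_2,\cB_3$ of size $\nu=\lfloor(q-2s)/6\rfloor$, and let $\cB_0$ be the rest.
\STATE Start from any $S\in\cS$.
\FOR{$t=0,1,2,\dots$}
\STATE $\beta_S\leftarrow\argmin_{v\in V_S}\sum_{i\in\cB_0}|z_i-\ip{x_i}v|$, and \textbf{output} $\beta^t=\beta_S$
\STATE $r_i\leftarrow z_i-\ip{x_i}{\beta_S}$ for all $i$, and $\Lambda\leftarrow\lambda\cdot\operatorname{median}\{|r_i|:i\in\cB_1\}$
\STATE $\beta'\leftarrow\beta_S+\nu^{-1}\sum_{i\in\cB_2}\clip_\Lambda(r_i)x_i$, and likewise $\beta''$ from $\cB_3$
\STATE $S\leftarrow\textsc{Update}(S,\beta',\beta'')$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of \textsc{Cross-DHT}]\label{linear}
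For every $\gamma\in(0,1]$ and $K$ there are $\rho,\lambda,C_0,C>0$ with the following property. Let $(x_i,z_i)$ be i.i.d., with $x_i$ $K$-regular and $\P(|z_i-\ip{x_i}\beta|>\upsilon)\le\rho$ for some $\upsilon\ge0$. If $q\ge2(1+\gamma)s+C_0H$, then with probability at least $1-\delta$,
\[
\|\beta^t-\beta\|\le C\big((3/4)^t\|\beta\|+\upsilon\big)\qquad\text{for all }t\ge0.
\]
\end{theorem}

The error $z_i-\ip{x_i}\beta$ may depend on $x_i$, and the algorithm does not need to know $\upsilon$.

\begin{proof}
We analyze one iteration from a fixed $S$. Until Step 3, the constants $c,C,C_1,C_*$ depend only on $\gamma$ and $K$. We will choose $\lambda$, then $\rho$, then $C_0\ge42$. The batch sizes satisfy
\[
q_0:=|\cB_0|\ge(2+\gamma)s+C_0H/2,\qquad\nu\ge(2\gamma s+C_0H)/7 .
\]

\emph{Step 1: the fit.} Let $X_0$ have the rows in $\cB_0$. By (F3), except with probability $2\ee^{-6H}$,
\begin{equation}\label{upper}
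\|X_0v\|\le C_1\sqrt{q_0}\,\|v\|\qquad(v\in V_S+\R\beta),
\end{equation}
where $C_1\ge1$. For a fixed unit $v$ and $0<c<1$, regularity gives $\E\exp(-|\ip xv|/(2c))\le2Kc$. Hence $\P(\|X_0v\|_1\le2cq_0)\le(2\ee Kc)^{q_0}$. Take a union bound over a $(c/C_1)$-net of the unit sphere of $V_S$. Since $1-2s/q_0\ge\gamma/3$, the total is at most
\[
(3C_1/c)^{2s}(2\ee Kc)^{q_0}\le(6\ee KC_1c^{\gamma/3})^{q_0}\le\ee^{-q_0}
\]
for small $c$. Together with \eqref{upper}, this gives $\|X_0v\|_1\ge cq_0\|v\|$ on $V_S$.

By Chernoff's bound, the set $O=\{i\in\cB_0:|z_i-\ip{x_i}\beta|>\upsilon\}$ has at most $2\rho q_0$ elements, except with probability $\ee^{-\rho q_0/3}$. Put $\xi=z_{\cB_0}-X_0P_S\beta$ and $w=\beta_S-P_S\beta$. Optimality gives $\|\xi-X_0w\|_1\le\|\xi\|_1$. Splitting this over $O$ and its complement yields
\[
cq_0\|w\|\le\|X_0w\|_1\le2\|(X_0w)_O\|_1+2\|\xi_{O^c}\|_1
\le2\sqrt{2\rho}\,C_1q_0\|w\|+2q_0(C_1\Delta(S)+\upsilon).
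\]
Require $\rho\le1/8$ and $2\sqrt{2\rho}\,C_1\le c/2$. Then $u=\beta-\beta_S$ satisfies
\begin{equation}\label{fit}
\|u\|\le C_*(\Delta(S)+\upsilon).
\end{equation}

\emph{Step 2: the two estimates.} Condition on $\cB_0$. A fresh residual $r$ is within $\upsilon$ of $\ip xu$ with probability at least $1-\rho$. So each of the events $|r|>3\|u\|+\upsilon$ and $|r|<\|u\|/(8K)-\upsilon$ has probability at most $1/4$. By Hoeffding's inequality, except with probability $2\ee^{-\nu/8}$,
\[
\lambda\big(\|u\|/(8K)-\upsilon\big)\le\Lambda\le\lambda(3\|u\|+\upsilon).
\]
Condition also on $\cB_1$. Now $\beta',\beta''$ are i.i.d., and by (F2) they satisfy the hypothesis of Lemma~\ref{update} with $\tau=C\Lambda/\sqrt\nu$. Their bias is $\widetilde\beta-\beta=\E[(\clip_\Lambda(r)-\ip xu)x]$. By isotropy and Cauchy--Schwarz,
\[
\|\widetilde\beta-\beta\|\le\|\clip_\Lambda(r)-\ip xu\|_{L^2}
\le\upsilon+2\Lambda\sqrt\rho+\|\clip_\Lambda\ip xu-\ip xu\|_{L^2}.
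\]
If $\|u\|\le16K\upsilon$, the last term is at most $16K\upsilon$. Otherwise $\Lambda\ge\lambda\|u\|/(16K)$, and the last term is at most $\|\ip xu^2\|_{L^2}/\Lambda\le C\|u\|/\lambda$. Also $H(s+H)/\nu^2\le25/(\gamma C_0)$. Lemma~\ref{update} and \eqref{fit} therefore give
\[
\Delta(S^+)\le\tfrac23\Delta(S)+C\upsilon+C\big(\lambda^{-1}+\lambda\sqrt\rho+\lambda C_0^{-1/4}\big)(\Delta(S)+\upsilon).
\]

\emph{Step 3: iteration.} Choose $\lambda$ large, $\rho$ small and $C_0$ large, so that $\Delta(S^+)\le\frac34\Delta(S)+C\upsilon$. Enlarge $C_0$ until each of the five failure probabilities is at most $2\ee^{-6H}$. Their sum is at most $\ee^{-3H}$. With probability at least $1-\ee^{-H}$, the recursion and \eqref{fit} then hold for all $S\in\cS$ at once, and hence along the path of the algorithm. Initially $\Delta(S)\le\|\beta\|$, and the claim follows.
\end{proof}

We now return to \eqref{model}. Decreasing links are handled by changing signs.

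\begin{theorem}[Sample complexity for aperiodic links]\label{aper}
Let $g$ be continuous, with $g(t)-g(t')\ge\ell(t-t')$ for all $t>t'$ and some $\ell>0$. Let $X$ have i.i.d.\ $K$-regular rows, and let $\gamma\in(0,1]$. If $m\ge2(1+\gamma)s+C_0H$, there is an estimator such that, with probability at least $1-\delta$,
\[
\|\widehat\theta-\theta\|\le C\,\frac\sigma\ell\sqrt{\frac{s+H}m}.
\]
The constants depend only on $\gamma$ and $K$. The estimator is either \textsc{Cross-DHT} or one convex program. Conversely, if $m<2s$ and $\sigma=0$, no design and estimator recover every signal exactly with positive probability.
\end{theorem}

\begin{proof}
Let $C_2=C_2(K)$ be a large constant.

\emph{Case 1: $\sigma=0$ or $m\le C_2(s+H)$.} The inverse of $g$ is $1/\ell$-Lipschitz on $\R$. By Chebyshev's inequality, Theorem~\ref{linear} applies to $z_i=g^{-1}(y_i)$ with $\upsilon=\sigma/(\ell\sqrt\rho)$. For $\sigma>0$ the bound follows after $O(\log(2+R\ell/\sigma))$ iterations. For $\sigma=0$ the iterates converge geometrically and take finitely many values, so they eventually equal $\beta$.

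\emph{Case 2: $\sigma>0$ and $m>C_2(s+H)$.} Here we use the usual group Lasso argument~\cite{NRWY,HZ}, with the loss of~\cite{SH}. Let $\Theta'=g$, and let $p(t)$ be $a^{-1/2}$ times the sum of the block norms of $t$. With $\omega=C\sigma\sqrt{(s+H)/m}$, let $\widehat\theta$ minimize
\[
\frac1m\sum_{i=1}^m\big(\Theta(\ip{x_i}{\Gamma t})-y_i\ip{x_i}{\Gamma t}\big)+6\omega\,p(t)
\]
to within $\omega^2/\ell$. For Lipschitz $g$ the ellipsoid method does this in polynomial time.

Call a vector in $\R^{2n}$ a \emph{chunk} if it occupies at most $3a$ blocks, all in one half. Apply (F3) to the at most $4\ee^{6H}$ spans of pairs of such block sets, and then a Gaussian tail bound conditionally on $X$. With probability at least $1-\delta$, all chunks $u,v$ satisfy
\begin{equation}\label{chunks}
\big|\tfrac1m\ip{X\Gamma u}{X\Gamma v}-\ip{\Gamma u}{\Gamma v}\big|\le10^{-4}\|u\|\|v\|,\qquad\tfrac1m|\ip e{X\Gamma u}|\le\omega\|u\|.
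\end{equation}
Let $h=\widehat\theta-\theta$, $p=p(h)$ and $Q=\|X\Gamma h\|/\sqrt m$. Sort the blocks in each half of $h$ by decreasing norm and cut them into chunks of $3a$ blocks. Let $N_0$ be the sum of the norms of the two leading chunks, and $N_1$ the sum over all chunks. Then
\[
N_1\le N_0+p/\sqrt3,\qquad N_0\le2\|\Gamma h\|+N_1/3,\qquad\|\Gamma h\|\le Q+N_1/100 .
\]
The first inequality comes from the sorting. The second uses incoherence, the identity $h_1=\Phi^\top\Gamma h-\Phi^\top\Psi h_2$, and its analogue for $h_2$. The third follows from \eqref{chunks}. Solving them gives $N_0\le4Q+p/3$ and $N_1\le4Q+p$.

Next, $p(\theta)-p(\widehat\theta)\le2p(h_{S^*})-p\le2N_0-p$. Compare the objective at $\widehat\theta$ and $\theta$, using the $\ell$-strong convexity of $\Theta$:
\[
\tfrac\ell2Q^2\le\omega N_1+6\omega(2N_0-p)+\omega^2/\ell\le\omega(52Q-p)+\omega^2/\ell .
\]
Thus $Q$ and $p$ are at most $C\omega/\ell$, and so is $\|h\|\le N_1$.

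\emph{Converse.} Draw $\beta$ uniformly from a ball in a fixed $V_S$. If $m<2s$, the law of $\beta$ given $X$ and $X\beta$ almost surely has no atoms. Exact recovery therefore has average probability zero.
\end{proof}

Case 2 uses only isotropy and subgaussianity, and its event does not depend on the signal. Some small-ball condition is needed for the threshold $2s$, since a subgaussian row can vanish with probability $1/2$.

The next theorem identifies the constant in the error bound.

\begin{theorem}[Exact error for aperiodic links]\label{fisher}
Fix $\sigma,R>0$ and a link whose derivative is Lipschitz and satisfies $0<\ell\le g'\le\ell'$. Let $X$ have i.i.d.\ standard Gaussian entries, and suppose that $b/\log(\ee n/s)\to\infty$ and $m/s\to\infty$. There is a polynomial-time estimator with values in $\bigcup_SV_S$ such that, for every $\eta>0$,
\[
\P\Big(\|\widehat\beta-\beta\|^2\le(1+\eta)\frac{2s\sigma^2}{mJ(\|\beta\|)}\Big)\to1
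\]
uniformly over signals of norm at most $R$. No estimator achieves this with $1-\eta$ in place of $1+\eta$. That remains so if $S^*$ is known and $\beta$ is confined to a ball of fixed radius in $V_{S^*}$, centered at a point of fixed norm less than $R$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We have $s\ge b\to\infty$. Take $\delta=1/s$, so that $H=o(s)$, and put $r=\sqrt{s/m}$. Fix a small $\alpha>0$. Form three batches of size $\lfloor\alpha m\rfloor$, and a fourth from the remaining $m'\ge(1-3\alpha)m$ samples.

Theorem~\ref{aper}, applied to the first batch, gives $\beta^0$ such that $u=\beta-\beta^0$ has norm $O(r)$ with probability tending to one. Condition on such a $\beta^0$, and let $\Sigma=\E[g'(\ip x{\beta^0})^2xx^\top]$. This matrix acts as $J(\|\beta^0\|)$ on the orthogonal complement of $\beta^0$. Its remaining eigenvalue is $\E[Z^2g'(\|\beta^0\|Z)^2]\in[\ell^2,\ell'^2]$. For $j=2,3,4$, define from the $j$th batch $\cB_j$
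\[
\beta^{(j)}=\beta^0+\frac1{|\cB_j|}\sum_{i\in\cB_j}g'(\ip{x_i}{\beta^0})\big(y_i-g(\ip{x_i}{\beta^0})\big)\Sigma^{-1}x_i .
\]
Taylor's formula gives
\[
y_i-g(\ip{x_i}{\beta^0})=e_i+g'(\ip{x_i}{\beta^0})\ip{x_i}u+O(\ip{x_i}u^2).
\]
So the common mean $\widetilde\beta$ of these estimates satisfies $\|\widetilde\beta-\beta\|=O(r^2)$, by Cauchy--Schwarz in each direction. The same residual is bounded by $|e_i|+\ell'|\ip{x_i}u|$, so the marginals of the summands have $\psi_1$-norm $O(1)$. By (F2), Lemma~\ref{update} applies to $\beta^{(2)},\beta^{(3)}$ with $\tau=O(m^{-1/2})$.

Take a union bound over $\cS$ and apply \textsc{Update} $\lceil3\log m\rceil$ times. With probability tending to one, the resulting support satisfies
\[
\Delta(S)=O\big(m^{-1}+r^2+m^{-1/2}(H(s+H))^{1/4}\big)=o(r).
\]
Return $\widehat\beta=P_S\beta^{(4)}$. Its error is at most $\|P_S(\beta^{(4)}-\widetilde\beta)\|+o(r)$, and $S$ is independent of $\cB_4$.

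Put $w_i=e_ig'(\ip{x_i}{\beta^0})P_S\Sigma^{-1}x_i$. The vector $P_S(\beta^{(4)}-\widetilde\beta)$ is the average of the $w_i$ plus a centered average whose mean square is $O(\|u\|^2s/m)=o(r^2)$. The $w_i$ are centered with covariance $\mathcal C=\sigma^2P_S\Sigma^{-1}P_S$, and $\tr\mathcal C=(1+o(1))2s\sigma^2/J(\|\beta\|)$. Furthermore,
\[
\operatorname{Var}\Big\|\sum_iw_i\Big\|^2\le m'\E\|w_i\|^4+2m'^2\tr\mathcal C^2=O(ms^2+m^2s)=o(m^2s^2).
\]
Chebyshev's inequality now bounds the squared error by $(1+o(1))\tr\mathcal C/m'$ with probability tending to one. All estimates are uniform in $\beta$. Let $\alpha\to0$ sufficiently slowly.

\emph{Lower bound.} We use the van Trees inequality~\cite{GL}. For a smooth prior $\pi$ on a cube in $\R^d$ that vanishes on the boundary, and a regular model with Fisher information matrix $\mathcal I(\beta)$, it states that
\[
\E\|\widehat\beta-\beta\|^2\ge\frac{d^2}{\E\tr\mathcal I(\beta)+\int\|\nabla\pi\|^2/\pi}.
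\]
Take $d=2s$ and a cube in $V_{S^*}$ with half-side $A\sigma/\sqrt m$, centered at the given point $\beta_0$. Its diameter is $O(r)=o(1)$. With the product of squared-cosine densities as prior, the integral equals $Cdm/(A\sigma)^2$ for an absolute $C$. With $J_0=J(\|\beta_0\|)$, we have $\tr\mathcal I(\beta)=md(J_0+o(1))/\sigma^2$ on the cube. The Bayes risk is therefore at least
\[
\frac{2s\sigma^2}{m\,(J_0+C/A^2+o(1))}.
\]
Suppose an estimator achieved the factor $1-\eta$, and project it onto the cube. The failure event then contributes $o(r^2)$, so its Bayes risk is at most $(1-\eta+o(1))2s\sigma^2/(mJ_0)$. For large $A$ this is a contradiction.
\end{proof}

\subsection{Periodic link functions}
From now on $\sigma>0$, and $g$ has period $1$ and bounded variation on a period. We assume that $g(t)$ and $g(-t)$ differ on a set of positive measure; an even link cannot distinguish $\beta$ from $-\beta$. Sine, sawtooth and odd square waves all qualify. Let $U$ be uniform on $[0,1]$ and $Y=g(U)+\sigma Z$. Then $I=I(U;Y)$ is positive and finite.

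As in~\cite{SH}, each linear measurement is first recovered by solving a scalar tone estimation problem. We solve that problem at any rate below $I$. Without dither, the phases produced by different candidate tones can be strongly dependent. The proof shows that only boundedly many candidates are affected, and removes them by a second test.

\begin{lemma}[Tone estimation]\label{tone}
Fix $0<I'<I$. There are $A>0$, a sequence $\rho_k\to0$, and an estimator \textsc{Tone} with the following property. Let $d_1,\dots,d_k$ be independent and uniform on $[-1,1]$, and let $y_i=g(d_iz)+e_i$. Given the pairs $(d_i,y_i)$ and an interval $\Omega$ of length $\ee^{kI'}$, the estimator uses $O(k\ee^{kI'})$ operations, and
\[
\P(|\widehat z-z|>A)\le\rho_k\qquad\text{for every }\Omega\text{ and every }z\in\Omega .
\]
\end{lemma}

\begin{proof}
Constants here depend only on $g,\sigma,I'$. Put $\eta=(I-I')/5$, and let $(d,y)$ denote one observation.

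\emph{Step 1: a band-limited score.} Mutual information is the limit of its quantized versions under refinement~\cite{Cov}. Choose a finite partition of $\R$ into intervals such that the cell of $Y$ carries more than $I-\eta/2$ nats about $U$. Let $f_0(\varphi,y)$ be the conditional density of $U$ at $\varphi$ given the cell of $y$. Then $\E\log f_0(U,Y)>I-\eta/2$.

Since $g$ is bounded and the noise is Gaussian, $f_0$ lies between two positive constants. Its Fej\'er means in $\varphi$ obey the same bounds and converge to it in $L^1$. One of them therefore satisfies
\[
f(\varphi,y)=1+\sum_{0<|j|\le M}c_j(y)\ee^{2\pi\ii j\varphi},\qquad|c_j|\le1,\qquad\E\log f(U,Y)\ge I-\eta .
\]
The function $\log f$ is bounded, and is Lipschitz in $\varphi$ uniformly in $y$.

\emph{Step 2: distant tones are separated.} We claim that for some $A,c_0>0$,
\begin{equation}\label{sep}
\E(g(dz)-g(dv))^2\ge c_0\qquad\text{whenever }|z-v|\ge A.
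\end{equation}
Let $\widehat g_j$ be the Fourier coefficients of $g$, and put $\sinc x=\sin(2\pi x)/(2\pi x)$ and $G_z(\omega)=\E[g(dz)\ee^{-2\pi\ii\omega d}]$. For $|z|\ge1$, let $j_*$ be an integer nearest to $\omega/z$. Then
\begin{equation}\label{peak}
G_z(\omega)=\sum_j\widehat g_j\sinc(jz-\omega)=\widehat g_{j_*}\sinc(j_*z-\omega)+O(1/|z|),
\end{equation}
by Cauchy--Schwarz and $|jz-\omega|\ge|z||j-j_*|/2$.

If \eqref{sep} fails for all $A$ and $c_0$, there is a sequence with $|z-v|\to\infty$ and $\sup_\omega|G_z(\omega)-G_v(\omega)|\to0$. By symmetry assume $|v|\le|z|$, so that $|z|\to\infty$. Let $j_0$ be the least positive index with $\widehat g_{j_0}\ne0$. By \eqref{peak}, $G_z(j_0z)\to\widehat g_{j_0}$. The function $t\mapsto g(tv)$ has variation $O(1+|v|)$ on $[-1,1]$, so $G_v(j_0z)=O((1+|v|)/|z|)$. Hence $|v|\to\infty$ as well.

Now $G_v(j_0v)\to\widehat g_{j_0}$. Applying \eqref{peak} to $G_z(j_0v)$ and passing to a subsequence, we find a fixed $j$ with $|j|\le j_0$ and
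\[
\widehat g_j\sinc(jz-j_0v)\to\widehat g_{j_0}.
\]
For $j=0$ or $j=j_0$ the sinc factor tends to zero. For $0<|j|<j_0$ the coefficient vanishes. So $j=-j_0$, and $|\widehat g_{-j_0}|=|\widehat g_{j_0}|$ forces $z+v\to0$. For each fixed integer $l$, \eqref{peak} now gives $G_v(lv)\to\widehat g_l$ and $G_z(lv)\to\widehat g_{-l}$. Thus $\widehat g_l=\widehat g_{-l}$ for all $l$, and $g$ is even almost everywhere. This contradiction proves \eqref{sep}.

\emph{Step 3: the estimator.} Fix a small mesh $h\le1/(2M)$. The candidates are the points of $h\mathbb Z$ within distance $h$ of $\Omega$. Accept a candidate $v$ if
\begin{equation}\label{tests}
\frac1k\sum_i\log f(d_iv,y_i)\ge I-3\eta\qquad\text{and}\qquad\frac1k\sum_i(y_i-g(d_iv))^2\le\sigma^2+\frac{c_0}2 .
\end{equation}
Return an accepted candidate, or $0$ if there is none.

Suppose $|z|\ge A\ge1$, and take a candidate $v$ with $|v-z|\le h$. The function $\varphi\mapsto\E\log f(\varphi,g(\varphi)+\sigma Z)$ is bounded and periodic, with mean at least $I-\eta$. Hence
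\[
\E\log f(dv,y)\ge I-\eta-C/A-Ch .
\]
Also $|g(dz)-g(dv)|$ is at most the variation of $g$ on $[dz-h,dz+h]$, and $dz$ modulo $1$ has density at most $2$. Hence $\E(g(dz)-g(dv))^2\le Ch$. Enlarge $A$ and shrink $h$ so that the first expectation is at least $I-2\eta$ and the second at most $c_0/4$. By Chebyshev's inequality, $v$ is accepted with probability $1-O(1/k)$.

\emph{Step 4: false candidates.} Now let $z$ be arbitrary, and put $a_j(t)=\E[c_j(y)\mid d=t]$, so that $|a_j|\le1$. For $0<|j|\le M$, the functions $t\mapsto\ee^{2\pi\ii jvt}$ with $v\in h\mathbb Z$ are orthogonal on an interval of length $1/(|j|h)$ containing $[-1,1]$. Bessel's inequality gives
\[
\sum_{v\in h\mathbb Z}\Big|\frac12\int_{-1}^1a_j(t)\ee^{2\pi\ii jvt}\,dt\Big|^2\le\frac1{2h},
\qquad\text{so}\qquad\sum_{v\in h\mathbb Z}|\E f(dv,y)-1|^2\le\frac{2M^2}h .
\]
Thus $\E f(dv,y)\le1+\eta$ for all but at most $2M^2/(h\eta^2)$ exceptional grid points. By Markov's inequality for $\prod_if(d_iv,y_i)$, a nonexceptional point passes the first test in \eqref{tests} with probability at most
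\[
\ee^{k\eta}\ee^{-k(I-3\eta)}=\ee^{-k(I'+\eta)}.
\]
There are $O(\ee^{kI'})$ candidates, so these probabilities sum to $O(\ee^{-k\eta})$. By \eqref{sep} and Chebyshev's inequality, each exceptional point with $|v-z|\ge A$ passes the second test with probability $O(1/k)$.

So, with probability $1-O(1/k)$, every accepted point is within $A$ of $z$, and some point is accepted unless $|z|<A$. In that last case the default output $0$ is also within $A$ of $z$.
\end{proof}

We apply the lemma at a sequence of scales. Fix $\gamma\in(0,1]$, and take $\rho,C_0$ from Theorem~\ref{linear} for Gaussian rows. Given $L=\log(R/\kappa)\ge1$ and an integer $k$, set
\begin{gather*}
I'=\frac I{1+\gamma/2},\qquad w=\frac{kI}{1+\gamma},\qquad N=\lceil L/w\rceil,\qquad q=\lceil2(1+\gamma)s+C_0(H+\log N)\rceil,\\
r_j=R\ee^{-jw},\qquad T_j=\sqrt\rho\,\ee^{kI'}/(4r_j).
\end{gather*}
For $0\le j<N$, $l\le q$ and $i\le k$, draw independent standard Gaussian vectors $x_{jl}$ and independent $d_{jli}$ uniform on $[-1,1]$. The rows of $X$ are $T_jd_{jli}x_{jl}^\top$, and $y_{jli}$ are the corresponding observations. This design is nonadaptive. It has the form $X=DB$ of~\cite{SH,SHsin}, with $k$ diagonal blocks in $D$, except that the range of the diagonal entries varies with the row of $B$.

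\begin{algorithm}[ht]
\caption{\textsc{Multiscale-Cross-DHT}}\label{alg2}
\begin{algorithmic}
\STATE $\widehat\beta_0\leftarrow0$
\FOR{$j=0,\dots,N-1$}
\STATE \textbf{Stage 1: Tone estimation.} For each $l\le q$:
\STATE \quad $\Omega_l\leftarrow$ the interval of length $\ee^{kI'}$ centered at $T_j\ip{x_{jl}}{\widehat\beta_j}$
\STATE \quad $z_l\leftarrow T_j^{-1}\,\textsc{Tone}\big((d_{jli},y_{jli})_{i\le k},\Omega_l\big)$
\STATE \textbf{Stage 2: Demixing.}
\STATE \quad $\widehat\beta_{j+1}\leftarrow$ the output of \textsc{Cross-DHT} on $(x_{jl},z_l)_{l\le q}$ after $O(L+w)$ iterations
\ENDFOR
\STATE \textbf{Return:} $\widehat\beta=\widehat\beta_N$ and its coefficients $\widehat\theta_1,\widehat\theta_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity for periodic links]\label{per}
There is a constant $k=k(g,\sigma,\gamma)$ for which Algorithm~\ref{alg2} uses
\[
m\le\big\lceil2(1+\gamma)s+C_0(H+\log(2L))\big\rceil\Big(\frac{(1+\gamma)L}I+k\Big)
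\]
samples and runs in time polynomial in $n$ and $m$. For every signal of norm at most $R$, its output satisfies $\|\widehat\beta-\beta\|\le\kappa$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $k$ so large that $w\ge1$ and $\rho_k\le\rho/2$. Then $N\le2L$, and $m=kqN$ obeys the stated bound.

We show by induction that $\|\widehat\beta_j-\beta\|\le r_j$. This holds for $j=0$. Condition on the earlier scales and assume it for $j$. The pairs $(x_{jl},z_l)$, $l\le q$, are then i.i.d. By Chebyshev's inequality, $T_j\ip{x_{jl}}\beta$ falls outside $\Omega_l$ with probability at most $4T_j^2r_j^2\ee^{-2kI'}=\rho/4$. Applying Lemma~\ref{tone} conditionally on $x_{jl}$, we obtain
\[
\P\big(|z_l-\ip{x_{jl}}\beta|>A/T_j\big)\le\rho .
\]
By Theorem~\ref{linear} with $\delta/N$ in place of $\delta$, the error after $t$ iterations is at most
\[
C(3/4)^tR+4CA\rho^{-1/2}\ee^{-kI'}r_j .
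\]
Since $I'>I/(1+\gamma)$, a large constant $k$ makes the second term at most $\ee^{-w}r_j/2=r_{j+1}/2$. The first term is at most $r_{j+1}/2$ after $O(L+w)$ iterations. A union bound over the $N$ scales finishes the induction. Each call to \textsc{Tone} takes constant time, which gives the running time.
\end{proof}

A design could try to favor phases that are more informative than a uniform one. The next theorem shows that this gains nothing to leading order.

\begin{theorem}[Lower bound for all designs]\label{lower}
For $0<\gamma<1/2$ there is $C=C(g,\sigma,\gamma)$ with the following property. Let $X$ be any deterministic or random nonadaptive design. Suppose an estimator satisfies $\|\widehat\beta-\beta\|\le\kappa$ with probability at least $1-\delta$ for every signal of norm at most $R$. Then
\[
(1+\gamma)\,I\,m\ge(1-\delta-\gamma)\,2s\,(L-C)-\log2 .
\]
\end{theorem}

\begin{proof}
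Fix $S\in\cS$ and put $\alpha^2=\gamma R^2/(4s)$. Let $\beta=\beta_0+\beta_1$, with independent $\beta_0\sim\mathcal N(0,\alpha^2P_S)$ and $\beta_1\sim\mathcal N(0,\eta^2\alpha^2P_S)$. The constant $\eta\in(0,1]$ is chosen below. By Markov's inequality $\P(\|\beta\|>R)\le\gamma$, so the estimator succeeds with probability at least $1-\delta-\gamma$.

Given $X$ and $\beta_0$, bound the density of $\beta$ on $V_S$ by its maximum. Any ball of radius $\kappa$ then has probability at most $(\ee\kappa^2/(2s\eta^2\alpha^2))^s=\ee^{-2s(L-C)}$, where $C=\frac12\log(2\ee/(\gamma\eta^2))$. Data processing for relative entropy, applied to the success event, gives Fano's inequality
\[
I(\beta;y\mid X,\beta_0)\ge(1-\delta-\gamma)\,2s\,(L-C)-\log2 .
\]
The observations are independent given $X$ and $\beta$, so the left side is at most $\sum_iI(\beta;y_i\mid X,\beta_0)$. It remains to bound the contribution of each fixed row $x$ by $(1+\gamma)I$.

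Put $t=\alpha\|P_Sx\|$. Then $\ip x{\beta_0}=tZ$ and $\ip x\beta=t(Z+\eta Z')$ with independent standard normals $Z,Z'$. Let $W_\varphi=\mathcal N(g(\varphi),\sigma^2)$. The contribution of $x$ is at most $\E\,\mathrm{KL}(W_{\ip x\beta}\,\|\,Q)$ for any law $Q$ that depends only on $x$ and $\beta_0$.

Choose $t_0=t_0(\gamma)$ so that a normal variable with standard deviation at least $t_0$ has density at most $1+\gamma$ modulo $1$. If $t\ge t_0$, let $Q$ be the law of $Y$. The contribution is then at most
\[
(1+\gamma)\int_0^1\mathrm{KL}(W_\varphi\,\|\,Q)\,d\varphi=(1+\gamma)I .
\]
If $t\le t_0$, let $Q=W_{tZ}$. The contribution is then at most
\[
\frac1{2\sigma^2}\,\E\big(g(t(Z+\eta Z'))-g(tZ)\big)^2 .
\]
This tends to zero with $\eta$, uniformly in $t\in[0,t_0]$. To see this, take any sequence with $\eta\to0$ and $t\to t_*$. If $t_*>0$, then $g$ is almost surely continuous at $t_*Z$. If $t_*=0$, the two arguments tend to zero and almost surely have the same sign eventually, and $g$ has one-sided limits at zero. Bounded convergence applies in both cases. We may therefore fix $\eta=\eta(g,\sigma,\gamma)$ so that the contribution is at most $I$.
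\end{proof}

Letting $\gamma\to0$ sufficiently slowly in Theorems~\ref{per} and~\ref{lower} gives the exact constant.

\begin{corollary}\label{sharp}
Fix $g$ and $\sigma$. Suppose that $b/\log(\ee n/s)\to\infty$, $R/\kappa\to\infty$, $\delta\to0$ and $\log(L/\delta)=o(s)$. The least number of samples that gives accuracy $\kappa$ with probability $1-\delta$, over all nonadaptive designs and all estimators, is
\[
(1+o(1))\,\frac{2s\log(R/\kappa)}I ,
\]
and it is attained in polynomial time.
\end{corollary}

For the sinusoid, the entropy power inequality and the Gaussian entropy bound give
\[
\tfrac12\log\Big(1+\frac\pi{8\ee\sigma^2}\Big)\le I\le\tfrac12\log\Big(1+\frac1{2\sigma^2}\Big).
\]
So $1/I$ has the order of the factor $1+\sigma^2$ of~\cite{SH} for large noise, but tends to zero for small noise. If only $b=\Omega(\log(\ee n/s))$, then for fixed $R/\kappa$ and $\delta$ Theorem~\ref{per} still uses $O(s)$ samples, where the formula in~\cite{SH} gives order $s\log s$.

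Finally, the factor $L$ disappears when $\sigma=0$ and $g$ is injective near zero, as the sine and sawtooth are. Scale Gaussian rows by a small multiple of $1/R$, so that each argument lies in that neighborhood with probability at least $1-\rho$. Invert $g$ there, using the value $0$ when there is no preimage. Theorem~\ref{linear} with $\upsilon=0$ then gives exact recovery from $2(1+\gamma)s+C_0H$ samples.

\section{Conclusions}
For long blocks, efficient nonlinear demixing asymptotically matches an unrestricted estimator that knows both supports. The link enters through a single quantity: its Fisher information in the aperiodic case, and its mutual information in the periodic case. For short blocks, Theorem~\ref{per} pays the support entropy $H$ at every scale. We leave open whether a polynomial-time method can pay it only once for an arbitrary incoherent pair of bases.

\end{document}
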